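\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Sharp Factorial Rates for Policy Iteration\\ in Regularized Time-Inconsistent Drift Control}
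\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Yu and Zhang introduced a policy iteration algorithm (PIA) for entropy-regularized time-inconsistent control. For a finite horizon, bounded smooth data and an uncontrolled non-degenerate diffusion coefficient, they proved the error bound $C(3/4)^n$ at a fixed temperature $\lambda$. We determine the worst-case rate of this algorithm. Under their assumptions, the error in the values and log-policies is at most $(C/(\lambda n))^n$, with $C$ independent of $n$ and $\lambda\in(0,1]$. If the objective involves neither the initial state nor a nonlinear function of an expectation, the error is at most $(C/(\lambda n^{3/2}))^n$. Both bounds are cases of one theorem for objectives that are H\"older continuous in the initial time and state. Explicit models show that the exponents and the dependence on $\lambda$ are optimal; the exponent $3/2$ is attained, in a suitable model, for every non-exponential $C^1$ discount function. We deduce the worst-case number of iterations up to a constant factor, jointly in the accuracy and the temperature. At a fixed small accuracy it has order $\lambda^{-1}$ in the first case and $\lambda^{-2/3}$ in the second.
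\end{abstract}

\section{Introduction}\label{sec:intro}

The policy iteration algorithm (PIA) of Bellman \cite{Bellman} and Howard \cite{Howard} alternates between evaluating a policy and responding greedily to the evaluation. Its speed is usually explained by the observation of Puterman and Brumelle \cite{PB} that it is Newton's method for the Bellman equation. For controlled diffusions, Kerimkulov et al.\ \cite{KSS} proved a global exponential rate. In the entropy-regularized framework of Wang et al.\ \cite{WZZ}, convergence was obtained by Huang et al.\ \cite{HWZ} and Tran et al.\ \cite{TWZ}, and Ma et al.\ \cite{MWZ} found a super-exponential rate. Jiao et al.\ \cite{Jiao} tracked the effect of inexact steps.

These works concern time-consistent problems. When the objective changes with the time and state at which it is assessed, one looks instead for an equilibrium among successive selves; see \cite{Yong,BKM}. The values then need not improve along the PIA, as Dai et al.\ \cite{DDJ} pointed out. Huang, Yu and Zhang \cite[Theorem 4.1]{HYZ} nevertheless proved global convergence for a general objective. It allows non-exponential discounting, dependence on the initial state, and a nonlinear function $G$ of an expectation. For smooth bounded data and a fixed temperature $\lambda$, their iterates approach the solution of an {\it exploratory equilibrium HJB (EEHJB) equation} with error $C(3/4)^n$.

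Later studies treat mean field games \cite{BWYZ}, Markov decision processes \cite{CW}, and model-free learning \cite{Zhang}. Two others are close to ours. Wu \cite{Wu} analyzed the sensitivity of the equilibrium through a backward Volterra operator. For a general non-degenerate diffusion he bounds its kernel by $(s-t)^{-1/2}$, which gives an amplification of errors of at most $e^{C/\lambda^2}$, and he asks whether this order is attained. Applied to the PIA, the same kernel gives the bound $(C/(\lambda\sqrt n))^n$; see Remark~\ref{rem:newton}. L\"u et al.\ \cite{LMW} solved the unregularized equilibrium equation with controlled diffusion, for costs depending on the initial time. Their iteration contracts by the factor $C^n/n!$, but it differs from the PIA: each step solves a nonlinear HJB equation, and dependence on the initial state is not covered.

In this paper we find how fast the PIA of \cite{HYZ} converges in the worst case. The answer is governed by the H\"older exponent $\beta\in(0,2]$ of the objective in the initial time and state, measured in the parabolic distance. Let the data be bounded and the diffusion coefficient be uncontrolled and non-degenerate, and let $G\equiv0$ if $\beta>1$ (Assumption~\ref{ass:1}). Theorem~\ref{thm:main} states that
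\begin{equation}\label{eq:intro}
\text{error after $n$ steps}\ \le\ \Big(\frac{C}{\lambda n^{\gamma}}\Big)^n,\qquad \gamma:=\frac{1+\beta}{2},
\end{equation}
for all $n\ge1$ and $\lambda\in(0,1]$. The assumptions of \cite{HYZ} imply ours with $\beta=1$. At a fixed temperature, their rate $(3/4)^n$ thus becomes $C^n/n!$, in the same norms. If in addition the objective does not involve the initial state or $G$, then $\beta=2$ and the rate is $C^n/(n!)^{3/2}$.

The gain comes from a cancellation. A small change of policy at a later point $(s,x)$ has no first-order effect on the self located at $(s,x)$, who is optimizing. Its first-order effect on an earlier self at $(\tau,y)$ is therefore proportional to the disagreement between the two, which is of order $(\sqrt{s-\tau}+|x-y|)^\beta$. This improves the Volterra kernel from $(s-\tau)^{-1/2}$ to $(s-\tau)^{(\beta-1)/2}$. The rest of the effect is a relative entropy. It is quadratic in the error, and also at most linear in the error uniformly in $\lambda$. Comparing off-diagonal quantities with diagonal ones is a familiar device for equilibrium equations \cite{LP,LMW}, and exponential weights in time are classical (see \cite{KSS} for their use with the PIA). We combine them with a spatial weight centered at the evaluating self, which handles the initial state and the function $G$.

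The paper makes three contributions. The first is the bound \eqref{eq:intro}. For the values, their gradients and the policies, it needs no continuity of the drift or the running reward in the current time and state. The second is that $\gamma$ is optimal for every $\beta\in(0,2]$ (Theorems~\ref{thm:A} and~\ref{thm:B}). Each example uses one model and one initial guess for all $n$ and $\lambda$, and for $\beta=1,2$ we give examples that satisfy the assumptions of \cite{HYZ}. In particular, the PIA need not converge quadratically under time inconsistency. The third is the worst-case number of iterations needed to approximate the policy to a small accuracy $\epsilon$ in total variation. By Corollary~\ref{cor:N}, it has the exact order
\[
\lambda^{-1/\gamma}+\frac{\ln(1/\epsilon)}{\ln\big(e+\lambda^{1/\gamma}\ln(1/\epsilon)\big)} .
\]

We do not treat controlled diffusion coefficients or an infinite horizon. Our lower bounds concern the worst case, so a particular model may converge faster, and we do not identify the best constant $C$ in \eqref{eq:intro}.

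Section~\ref{sec:form} recalls the problem and the PIA. Section~\ref{sec:reg} states the assumptions and derives estimates with explicit dependence on the temperature. Section~\ref{sec:conv} proves \eqref{eq:intro}. Section~\ref{sec:ex} contains the examples and the iteration count.

\subsection{Notation}

Fix $T>0$ and write $\varrho(\tau,y;t,x):=|t-\tau|^{1/2}+|x-y|$. For a function $\varphi$ on a strip $[t_0,T)\times\R^d$, let $\|\varphi\|^{(0)}$ be its supremum norm, and set
\begin{gather*}
\|\varphi\|^{(1)}:=\|\varphi\|^{(0)}+\|\varphi_x\|^{(0)},\qquad
\|\varphi\|^{(2)}:=\|\varphi\|^{(1)}+\|\varphi_t\|^{(0)}+\|\varphi_{xx}\|^{(0)},\\
\langle\varphi\rangle_\alpha:=\sup_{t,\,x\ne x'}\frac{|\varphi(t,x)-\varphi(t,x')|}{|x-x'|^\alpha}.
\end{gather*}
We use $\|\cdot\|^{(0)}$ for the supremum norm on other domains too. For $\psi(\tau,t,y,x)$ with $0\le\tau\le t$, put $[\psi]^{(k)}:=\sup_{\tau<T,\,y}\|\psi(\tau,\cdot,y,\cdot)\|^{(k)}$, the inner norm being taken on $[\tau,T)\times\R^d$. The subscripts $t$ and $x$ denote derivatives in the second and fourth arguments. For $g$ on $\R^d$, $\|g\|_\Lip$ is the sum of $\|g\|^{(0)}$ and the Lipschitz constant.

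Let $\mu\ge1$. A continuous function $\omega\ge1$ on a strip is a {\it $\mu$-weight} if
\[
\omega(s,x')\le\omega(t,x)\big(1+\sqrt\mu\,\varrho(t,x;s,x')\big)^2\qquad\text{whenever }t\le s .
\]
We define
\[
\|\varphi\|_{\mu,\omega}:=\sup_{t,x}\frac{e^{-\mu(T-t)}|\varphi(t,x)|}{\omega(t,x)},\qquad \|\varphi\|_\mu:=\|\varphi\|_{\mu,1},
\]
so that $\|\varphi\|_\mu\le\|\varphi\|^{(0)}\le e^{\mu T}\|\varphi\|_\mu$. By the triangle inequality, $1+|x|$ is a $\mu$-weight. For $\beta\le2$, so is
\begin{equation}\label{eq:weight}
\omega_{\tau,y}(s,x):=\big(1+\sqrt\mu\,\varrho(\tau,y;s,x)\big)^\beta\qquad\text{on }[\tau,T)\times\R^d .
\end{equation}

\section{Problem Formulation}\label{sec:form}

We work with the model of \cite{HYZ}. The action space $\A\subset\R^\ell$ is a Borel set with $0<|\A|<\infty$. A probability density $\rho$ on $\A$ has entropy $\cH(\rho):=-\int\rho\ln\rho\,da\in[-\infty,\ln|\A|]$, and $\KL(\rho\|\rho'):=\int\rho\ln(\rho/\rho')\,da$. Let $\Pi$ be the set of Borel maps $(t,x,a)\mapsto\pi(t,x)(a)$ that are probability densities in $a$. For $\pi\in\Pi$, set
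\[
b^\pi(t,x):=\int_\A b(t,x,a)\pi(t,x)(a)\,da,\qquad
R^\pi(y,t,x):=\int_\A r(y,t,x,a)\pi(t,x)(a)\,da+\lambda\cH(\pi(t,x)).
\]
The state follows
\begin{equation}\label{eq:sde}
dX_s=b^\pi(s,X_s)\,ds+\sigma(s,X_s)\,dW_s,\qquad X_t=x\in\R^d ,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. Under Assumption~\ref{ass:1} below, \eqref{eq:sde} has a weak solution, which is unique in law and Markov \cite{SV}. With $h:\R^d\to\R^m$, define
\begin{align*}
V^{\pi,1}(\tau,t,y,x)&:=\E_{t,x}\Big[\int_t^T\delta(s-\tau)R^\pi(y,s,X_s)\,ds+F(\tau,y,X_T)\Big],\qquad V^{\pi,2}(t,x):=\E_{t,x}[h(X_T)],\\
J^\pi(t,x)&:=V^{\pi,1}(t,t,x,x)+G\big(t,x,V^{\pi,2}(t,x)\big)\in[-\infty,\infty).
\end{align*}
Throughout, $\lambda\in(0,1]$. A temperature $\lambda>1$ is reduced to $\lambda=1$ by dividing $J^\pi$ by $\lambda$.

\begin{definition}\label{def:eq}
For $\hat\pi,\pi_0\in\Pi$, let $\hat\pi_{t,\epsilon,\pi_0}$ equal $\pi_0$ before time $t+\epsilon$ and $\hat\pi$ afterwards. A policy $\hat\pi$ with finite $J^{\hat\pi}$ is an equilibrium policy if
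\[
\limsup_{\epsilon\downarrow0}\epsilon^{-1}\big(J^{\hat\pi_{t,\epsilon,\pi_0}}(t,x)-J^{\hat\pi}(t,x)\big)\le0\qquad\text{for all }(t,x)\in[0,T)\times\R^d,\ \pi_0\in\Pi .
\]
\end{definition}

The deviations allowed here include the admissible policies of \cite{HYZ}.

\subsection{The EEHJB Equation}

For a bounded Borel function $u$ on $\A$, put
\[
H[u]:=\lambda\ln\int_\A e^{u(a)/\lambda}da,\qquad \Gamma[u]:=e^{(u-H[u])/\lambda}.
\]
Let $\cZ$ be the space of bounded Borel maps $Z:[0,T)\times\R^d\to\R^d$. Each $Z\in\cZ$ defines the Gibbs policy
\[
\pi^Z(t,x):=\Gamma[u^Z(t,x)],\qquad u^Z(t,x)(a):=b(t,x,a)\cdot Z(t,x)+r(x,t,x,a).
\]
We write $b^Z,R^Z,V^{Z,i}$ for the objects attached to $\pi^Z$. With $\cL\varphi:=\frac12\mathrm{tr}(\sigma\sigma^\top\varphi_{xx})$, the EEHJB equation of \cite{HYZ} consists of the linear equations
\begin{equation}\label{eq:eval}
\begin{cases}
V^1_t+\cL V^1+b^Z\cdot V^1_x+\delta(t-\tau)R^Z(y,t,x)=0,& V^1(\tau,T,y,x)=F(\tau,y,x),\\
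V^2_t+\cL V^2+b^Z\cdot V^2_x=0,& V^2(T,x)=h(x),
\end{cases}
\end{equation}
and the non-local relation
\begin{equation}\label{eq:Z}
Z(t,x)=V^1_x(t,t,x,x)+G_z\big(t,x,V^2(t,x)\big)\cdot V^2_x(t,x).
\end{equation}
A pair $(V^1,V^2)$ is a {\it mild solution} of the EEHJB equation if \eqref{eq:Z} defines an element of $\cZ$ and \eqref{eq:eval} holds, for each $(\tau,y)$, in the integral sense \eqref{eq:mild} below.

\subsection{Policy Iteration Algorithm}

The algorithm of \cite{HYZ} starts from a pair $(V^{0,1},V^{0,2})$, which it uses only through the field $Z^0$ given by \eqref{eq:Z}. We allow any $Z^0\in\cZ$. For $n\ge0$, it performs two steps.
\begin{enumerate}
\item {\bf Policy Update:} $\pi^{n+1}:=\pi^{Z^n}$.
\item {\bf Policy Evaluation:} $V^{n+1,i}:=V^{\pi^{n+1},i}$ for $i=1,2$, and $Z^{n+1}$ is obtained from this pair by \eqref{eq:Z}.
\end{enumerate}
Thus $Z^{n+1}=\Phi(Z^n)$, where
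\[
\Phi(Z)(t,x):=V^{Z,1}_x(t,t,x,x)+G_z\big(t,x,V^{Z,2}(t,x)\big)\cdot V^{Z,2}_x(t,x).
\]

\section{A Regularity Result}\label{sec:reg}

We first check that $\Phi$ is well defined and has a unique fixed point, which is bounded uniformly in $\lambda$.

\begin{assumption}\label{ass:1}
There are $\beta\in(0,2]$, $\alpha\in(0,1)$ with $\alpha\le\beta$, and $C_0\ge1$ such that the following hold for all values of the arguments.
\begin{enumerate}
\item[(i)] $b$ and $r$ are Borel, $|b|+|r|\le C_0$, and $|r(y,t,x,a)-r(y',t,x,a)|\le C_0|y-y'|^\beta$.
\item[(ii)] $|\sigma|\le C_0$, $\sigma\sigma^\top\ge C_0^{-1}I_d$, and $|\sigma(t,x)-\sigma(t',x')|\le C_0\varrho(t,x;t',x')^\alpha$.
\item[(iii)] $\delta>0$, $\delta(0)=1$, and $|\delta(u)-\delta(u')|\le C_0|u-u'|^{\beta/2}$ on $[0,T]$.
\item[(iv)] $\|h\|_\Lip+\|F(\tau,y,\cdot)\|_\Lip\le C_0$ and $\|F(\tau,y,\cdot)-F(\tau',y',\cdot)\|_\Lip\le C_0\varrho(\tau,y;\tau',y')^\beta$.
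\item[(v)] If $\beta>1$, then $G\equiv0$. If $\beta\le1$, then $G(\tau,y,\cdot)\in C^1(\R^m)$ and, for $|z|,|z'|\le\|h\|^{(0)}$,
\[
|G_z(\tau,y,z)|\le C_0,\qquad |G_z(\tau,y,z)-G_z(\tau',y',z')|\le C_0\big(\varrho(\tau,y;\tau',y')^\beta+|z-z'|\big).
\]
\end{enumerate}
\end{assumption}

For $\beta>1$, these conditions force $r$ and $F$ to be independent of $y$. The next assumption is used only for second derivatives.

\begin{assumption}\label{ass:2}
For all $(y,a)$, the functions $b(\cdot,\cdot,a)$ and $r(y,\cdot,\cdot,a)$ are continuous, with seminorms $\langle\cdot\rangle_\alpha$ at most $C_0$. The functions $h$ and $F(\tau,y,\cdot)$ have norm at most $C_0$ in the H\"older space $C^{2+\alpha}(\R^d)$.
\end{assumption}

From now on, $\gamma:=(1+\beta)/2$. The letter $C$ denotes constants that depend only on $d,m,T,\alpha,\beta,C_0$ and $|\A|$. Constants $C_M$ may also depend on a bound $M$. Neither depends on $n$, $\lambda$ or $\mu$.

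We begin with standard facts on Gibbs densities.

\begin{lemma}\label{lem:gibbs}
Let $u,u'$ be bounded Borel functions on $\A$ and $\eta:=\|u-u'\|^{(0)}$. For every density $\rho$,
\begin{equation}\label{eq:gibbs}
\int_\A u\rho\,da+\lambda\cH(\rho)=H[u]-\lambda\KL(\rho\|\Gamma[u]).
\end{equation}
Moreover, $|H[u]-H[u']|\le\eta$, and
\[
\|\ln\Gamma[u]-\ln\Gamma[u']\|^{(0)}\le\frac{2\eta}\lambda,\qquad
\|\Gamma[u]-\Gamma[u']\|_{L^1}\le\frac{2\eta}\lambda,\qquad
\lambda\KL(\Gamma[u]\|\Gamma[u'])\le2\eta\min\Big\{1,\frac\eta\lambda\Big\}.
\]
\end{lemma}

\begin{proof}
The map $H$ is monotone and commutes with adding constants, so it is $1$-Lipschitz. The relation $\lambda\ln\Gamma[u]=u-H[u]$ gives \eqref{eq:gibbs} and the bound on the logarithms. Along $u_\theta:=u'+\theta(u-u')$ we have $|\partial_\theta\Gamma[u_\theta]|\le2\eta\lambda^{-1}\Gamma[u_\theta]$, which gives the $L^1$ bound. Finally,
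\[
\lambda\KL(\Gamma[u]\|\Gamma[u'])+\lambda\KL(\Gamma[u']\|\Gamma[u])=\int_\A(u-u')(\Gamma[u]-\Gamma[u'])\,da\le\eta\min\{2,2\eta/\lambda\},
\]
and both terms on the left are nonnegative.
\end{proof}

By \eqref{eq:gibbs}, with the arguments $(t,x)$ suppressed,
\begin{equation}\label{eq:R}
R^Z(y)=H[u^Z]+\int_\A\big(r(y,a)-u^Z(a)\big)\Gamma[u^Z](a)\,da .
\end{equation}
Since $H[0]=\lambda\ln|\A|$, Lemma~\ref{lem:gibbs} yields the pointwise bounds
\begin{equation}\label{eq:bR}
|R^Z|\le C(1+|Z|),\qquad |b^Z-b^{Z'}|\le\frac C\lambda|Z-Z'|,\qquad |R^Z-R^{Z'}|\le\frac{C(1+|Z'|)}\lambda|Z-Z'| .
\end{equation}

We use two classical facts, valid under Assumption~\ref{ass:1}(ii); see \cite[Chapter 1]{Friedman} and \cite[Chapter IV, \S\S11--14]{LSU}. First, the driftless diffusion has a transition density $p(t,x;s,x')$, the fundamental solution of $\partial_t+\cL$. For $k=0,1,2$ and $t<s$, the function $\partial_x^kp$ is continuous and
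\begin{equation}\label{eq:gauss}
|\partial_x^kp(t,x;s,x')|\le C(s-t)^{-(d+k)/2}\exp\Big(-\frac{|x-x'|^2}{C(s-t)}\Big).
\end{equation}
Let $P_{t,s}$ be the operator with kernel $p$, and set $\cI\varphi(t,\cdot):=\int_t^TP_{t,s}\varphi(s,\cdot)\,ds$. Second, let $g$ and $\varphi$ be bounded and continuous, with $\langle\varphi\rangle_\alpha<\infty$. Then $P_{t,T}g+\cI\varphi$ is the unique bounded classical solution of $w_t+\cL w+\varphi=0$, $w(T,\cdot)=g$, and $\partial_{xx}\cI\varphi=\int_t^T\partial_{xx}P_{t,s}\varphi(s,\cdot)\,ds$.

As $\int\partial_x^kp\,dx'=0$ for $k=1,2$, the estimate \eqref{eq:gauss} gives
\begin{equation}\label{eq:P}
|\partial_x^kP_{t,s}g|\le\frac{C\|g\|^{(0)}}{(s-t)^{k/2}},\qquad
|\partial_xP_{t,s}g|\le C\|g\|_\Lip,\qquad
|\partial_{xx}P_{t,s}g|\le\frac{C\langle g\rangle_\alpha}{(s-t)^{1-\alpha/2}} .
\end{equation}

Let $v$ and $f$ be bounded Borel functions on a strip $[t_0,T)\times\R^d$, with $|v|\le C_0$, and let $\|g\|_\Lip<\infty$. The {\it mild solution with drift $v$, source $f$ and terminal value $g$} is a function $w$ such that $w,w_x$ are bounded and continuous on the strip and
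\begin{equation}\label{eq:mild}
w=P_{t,T}g+\cI(v\cdot w_x+f).
\end{equation}

\begin{lemma}\label{lem:lin}
There is $\mu_0\ge1$, depending on the same quantities as $C$, with the following properties.
\begin{enumerate}
\item[(i)] The mild solution exists and is unique. It equals $\E_{t,x}[g(X_T)+\int_t^Tf(s,X_s)ds]$, where $X$ solves \eqref{eq:sde} with drift $v$. For $\mu\ge\mu_0$,
\[
\|w_x\|_\mu\le C\|g\|_\Lip+C\mu^{-1/2}\|f\|_\mu,\qquad \|w\|^{(1)}\le C\big(\|g\|_\Lip+\|f\|^{(0)}\big).
\]
\item[(ii)] If $g=0$, $\mu\ge\mu_0$ and $\omega$ is a $\mu$-weight, then
$\mu\|w\|_{\mu,\omega}+\sqrt\mu\,\|w_x\|_{\mu,\omega}\le C\|f\|_{\mu,\omega}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a $\mu$-weight $\omega$ and $k=0,1$, \eqref{eq:gauss} gives
\[
\int|\partial_x^kp(t,x;s,x')|\,\omega(s,x')\,dx'\le C(s-t)^{-k/2}\big(1+\mu(s-t)\big)\omega(t,x).
\]
Multiply by $e^{-\mu(s-t)}$ and integrate over $s>t$. For every bounded Borel $\varphi$, we obtain
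\begin{equation}\label{eq:I}
\|\partial_x^k\cI\varphi\|_{\mu,\omega}\le C\mu^{k/2-1}\|\varphi\|_{\mu,\omega},\qquad k=0,1 .
\end{equation}
These functions are continuous, because the part $s<t+\eta$ of the time integral tends to zero uniformly as $\eta\downarrow0$. Choose $\mu_0\ge1$ with $CC_0\mu_0^{-1/2}\le1/2$. Then $U\mapsto\partial_xP_{t,T}g+\partial_x\cI(v\cdot U+f)$ is a $\frac12$-contraction of the bounded continuous vector fields for $\|\cdot\|_\mu$, $\mu\ge\mu_0$. This proves existence and uniqueness. The estimates follow from \eqref{eq:P} and \eqref{eq:I} on absorbing the term $v\cdot w_x$, whose weighted norm is finite since $\omega\ge1$.

For the representation, mollify $\varphi:=v\cdot w_x+f$ to obtain uniformly bounded smooth functions $\varphi_j\to\varphi$ a.e. The functions $w_j:=P_{t,T}g+\cI\varphi_j$ are classical solutions, and $(w_j,\partial_xw_j)\to(w,w_x)$ pointwise and boundedly. By It\^o's formula,
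\[
w_j(t,x)=\E_{t,x}\Big[g(X_T)+\int_t^T(\varphi_j-v\cdot\partial_xw_j)(s,X_s)\,ds\Big].
\]
For $s>t$, $X_s$ has a density by Girsanov's theorem, so we may let $j\to\infty$.
\end{proof}

In particular, $V^{Z,1}(\tau,\cdot,y,\cdot)$ and $V^{Z,2}$ are the mild solutions of \eqref{eq:eval}. Mild solutions of the EEHJB equation therefore correspond one-to-one to fixed points of $\Phi$ in $\cZ$.

\begin{prop}\label{prop:reg}
Let Assumption~\ref{ass:1} hold, and let $Z,Z'\in\cZ$ be bounded by $M$.
\begin{enumerate}
\item[(i)] $\Phi(Z)$ is bounded and continuous. We have $[V^{Z,1}]^{(1)}\le C_M$, $\|V^{Z,2}\|^{(1)}\le C$, and, for $\tau,\tau'\le t$,
\begin{align*}
|V^{Z,1}_x(\tau,t,y,x)-V^{Z,1}_x(\tau',t,y',x)|&\le C_M\,\varrho(\tau,y;\tau',y')^\beta,\\
|V^{Z,2}(\tau,y)-V^{Z,2}(t,x)|&\le C\varrho(\tau,y;t,x).
\end{align*}
\item[(ii)] For every $\mu\ge\mu_0$ and every $\mu$-weight $\omega$ on $[0,T)\times\R^d$,
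\begin{align}
[V^{Z,1}-V^{Z',1}]^{(1)}+\|V^{Z,2}-V^{Z',2}\|^{(1)}&\le C_M\lambda^{-1}\|Z-Z'\|^{(0)},\label{eq:Vlip}\\
\|\Phi(Z)-\Phi(Z')\|_{\mu,\omega}&\le C_M\lambda^{-1}\mu^{-1/2}\|Z-Z'\|_{\mu,\omega}.\label{eq:crude}
\end{align}
\item[(iii)] $\sup_n\|\Phi^n(Z)\|^{(0)}\le C_M$. The map $\Phi$ has a unique fixed point $Z^*\in\cZ$, and $\|Z^*\|^{(0)}\le C$.
\end{enumerate}
\end{prop}

\subsection{Proof of Proposition~\ref{prop:reg}}

{\bf Step 1: Part (i).} The two norm bounds follow from Lemma~\ref{lem:lin}(i) and \eqref{eq:bR}. On $[\tau\vee\tau',T)\times\R^d$, the difference $V^{Z,1}(\tau,\cdot,y,\cdot)-V^{Z,1}(\tau',\cdot,y',\cdot)$ is a mild solution with drift $b^Z$. Its source and the Lipschitz norm of its terminal value are at most $C_M\varrho(\tau,y;\tau',y')^\beta$. Lemma~\ref{lem:lin}(i) gives the first increment bound. For the second, use the Markov property $V^{Z,2}(\tau,y)=\E_{\tau,y}[V^{Z,2}(t,X_t)]$, the gradient bound, and $\E_{\tau,y}|X_t-y|^2\le C(t-\tau)$.

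Since $|V^{Z,2}|\le\|h\|^{(0)}$, Assumption~\ref{ass:1}(v) applies at $z=V^{Z,2}(t,x)$, and $\Phi(Z)$ is bounded. It is continuous because $V^{Z,1}_x$ is continuous in $(t,x)$ and uniformly H\"older in $(\tau,y)$, while $G_z$, $V^{Z,2}$ and $V_x^{Z,2}$ are continuous.

{\bf Step 2: Part (ii).} The differences $V^{Z,i}-V^{Z',i}$ are mild solutions with drift $b^Z$, terminal value zero, and respective sources
\begin{equation}\label{eq:sources}
(b^Z-b^{Z'})\cdot V_x^{Z',1}+\delta(t-\tau)(R^Z-R^{Z'}),\qquad (b^Z-b^{Z'})\cdot V_x^{Z',2}.
\end{equation}
By \eqref{eq:bR} and (i), both sources are at most $C_M\lambda^{-1}|Z-Z'|$ pointwise. Lemma~\ref{lem:lin} gives \eqref{eq:Vlip}. It also gives \eqref{eq:crude}, because $G_z$ is bounded and Lipschitz in $z$.

{\bf Step 3: Part (iii).} Lemma~\ref{lem:lin}(i) and the first bound in \eqref{eq:bR} show that $\|\Phi(Z)\|_\mu\le C+C\mu^{-1/2}\|Z\|_\mu$ for all $Z\in\cZ$ and $\mu\ge\mu_0$. Fix $\mu'\ge\mu_0$ with $C/\sqrt{\mu'}\le1/2$. Every ball $\{\|Z\|_{\mu'}\le K\}$ with $K\ge2C$ is invariant under $\Phi$, which bounds the iterates. By \eqref{eq:crude}, $\Phi$ is a contraction of each such ball for $\|\cdot\|_\mu$ with $\mu$ large. Each ball thus contains exactly one fixed point, and this point lies in the ball with $K=2C$. \qed

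\section{The Convergence of the PIA}\label{sec:conv}

We write $\pi^*,b^*,R^*,V^{*,i}$ for the objects attached to $Z^*$. The main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:1} hold, $\gamma=(1+\beta)/2$, and $\lambda\in(0,1]$.
\begin{enumerate}
\item[(i)] $(V^{*,1},V^{*,2})$ is the unique mild solution of the EEHJB equation, and $\pi^*$ is an equilibrium policy. More precisely, for all $\pi_0\in\Pi$, $x\in\R^d$ and $0\le t<t+\epsilon\le T$,
\[
J^{\pi^*_{t,\epsilon,\pi_0}}(t,x)-J^{\pi^*}(t,x)\le C\epsilon^{1+\beta/2}.
\]
\item[(ii)] Start the PIA from any $Z^0\in\cZ$ with $\|Z^0\|^{(0)}\le M$. Then, for all $n\ge1$,
\[
\|Z^n-Z^*\|^{(0)}+[V^{n,1}-V^{*,1}]^{(1)}+\|V^{n,2}-V^{*,2}\|^{(1)}+\|\ln\pi^n-\ln\pi^*\|^{(0)}\le\Big(\frac{C_M}{\lambda n^\gamma}\Big)^n .
\]
\item[(iii)] Suppose also that Assumption~\ref{ass:2} holds and that $Z^0$ is continuous with $\langle Z^0\rangle_\alpha\le M$. Then the iterates and their limit solve their equations classically, and for all $n\ge1$,
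\[
[V^{n,1}-V^{*,1}]^{(2)}+\|V^{n,2}-V^{*,2}\|^{(2)}\le\Big(\frac{C_M}{\lambda n^\gamma}\Big)^n .
\]
\end{enumerate}
The constants $C$ and $C_M$ do not depend on $n$ or $\lambda$.
\end{theorem}

The proof rests on two lemmas. The first is the cancellation described in the introduction. Put $\xi(\tau,y):=G_z(\tau,y,V^{*,2}(\tau,y))$. For $\tau\le s<T$ and $\pi\in\Pi$, define
\begin{align*}
Z^*_{\tau,y}(s,x)&:=V^{*,1}_x(\tau,s,y,x)+\xi(\tau,y)\cdot V^{*,2}_x(s,x),\\
S^\pi_{\tau,y}(s,x)&:=(b^\pi-b^*)(s,x)\cdot Z^*_{\tau,y}(s,x)+\delta(s-\tau)(R^\pi-R^*)(y,s,x).
\end{align*}
Thus $S^\pi_{\tau,y}(s,x)$ is the rate at which the self $(\tau,y)$ gains when $\pi$ replaces $\pi^*$ at $(s,x)$. It equals $-\infty$ if $\cH(\pi(s,x))=-\infty$.

\begin{lemma}\label{lem:cancel}
If $\cH(\pi(s,x))$ is finite, then, with the policies evaluated at $(s,x)$,
\begin{equation}\label{eq:cancel}
S^\pi_{\tau,y}(s,x)=\int_\A B(a)(\pi-\pi^*)(a)\,da-\lambda\,\delta(s-\tau)\KL(\pi\|\pi^*),
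\end{equation}
where
\[
B(a):=b(s,x,a)\cdot\big(Z^*_{\tau,y}(s,x)-\delta(s-\tau)Z^*(s,x)\big)+\delta(s-\tau)\big(r(y,s,x,a)-r(x,s,x,a)\big).
\]
Moreover, $|B(a)|\le C\varrho(\tau,y;s,x)^\beta$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:gibbs} with $u=u^{Z^*}(s,x)$ to $\rho=\pi$ and to $\rho=\pi^*$, and subtract:
\[
(b^\pi-b^*)(s,x)\cdot Z^*(s,x)+(R^\pi-R^*)(x,s,x)=-\lambda\KL(\pi\|\pi^*).
\]
Subtracting $\delta(s-\tau)$ times this identity from the definition of $S^\pi_{\tau,y}$ gives \eqref{eq:cancel}.

Write $\varrho=\varrho(\tau,y;s,x)$. The equation $\Phi(Z^*)=Z^*$ says that $Z^*(s,x)=Z^*_{s,x}(s,x)$. If $\beta\le1$, Proposition~\ref{prop:reg}(i) gives $|\xi(\tau,y)-\xi(s,x)|\le C(\varrho^\beta+\min\{1,\varrho\})\le C\varrho^\beta$. If $\beta>1$, then $\xi=0$. In both cases, parts (i) and (iii) of that proposition yield $|Z^*_{\tau,y}(s,x)-Z^*(s,x)|\le C\varrho^\beta$. Finally, $|1-\delta(s-\tau)|$ and the increment of $r$ are at most $C_0\varrho^\beta$.
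\end{proof}

\begin{lemma}\label{lem:key}
There is $C_1\ge1$, depending on the same quantities as $C$, such that for all $Y\in\cZ$ and $\mu\ge\mu_0$,
\begin{equation}\label{eq:key}
\|\Phi(Z^*+Y)-Z^*\|_\mu\le C_1\bigg(\frac1{\lambda\mu^\gamma}+\frac1{\sqrt\mu}\min\Big\{1,\frac{\|Y\|^{(0)}}\lambda\Big\}\bigg)\|Y\|_\mu .
\end{equation}
\end{lemma}

\begin{proof}
Put $Z:=Z^*+Y$ and $\vartheta:=\min\{1,\|Y\|^{(0)}/\lambda\}$. Fix $(\tau,y)\in[0,T)\times\R^d$. On $[\tau,T)\times\R^d$, set
\[
w^2:=V^{Z,2}-V^{*,2},\qquad w:=(V^{Z,1}-V^{*,1})(\tau,\cdot,y,\cdot)+\xi(\tau,y)\cdot w^2 .
\]
Then
\begin{equation}\label{eq:split}
(\Phi(Z)-Z^*)(\tau,y)=w_x(\tau,y)+\big(G_z(\tau,y,V^{Z,2}(\tau,y))-\xi(\tau,y)\big)\cdot V^{Z,2}_x(\tau,y).
\end{equation}
By \eqref{eq:sources} with $Z'=Z^*$, $w$ is the mild solution with drift $b^Z$, source $S:=S^{\pi^Z}_{\tau,y}$ and terminal value zero. Lemmas~\ref{lem:cancel} and~\ref{lem:gibbs} give
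\[
|S(s,x)|\le C\big(\lambda^{-1}\varrho(\tau,y;s,x)^\beta+\vartheta\big)|Y(s,x)|.
\]
The weight $\omega=\omega_{\tau,y}$ of \eqref{eq:weight} satisfies $\varrho^\beta\le\mu^{-\beta/2}\omega$ and $1\le\omega$. Hence $\|S\|_{\mu,\omega}\le C(\lambda^{-1}\mu^{-\beta/2}+\vartheta)\|Y\|_\mu$. Since $\omega(\tau,y)=1$, Lemma~\ref{lem:lin}(ii) yields
\[
e^{-\mu(T-\tau)}|w_x(\tau,y)|\le C\big(\lambda^{-1}\mu^{-\gamma}+\mu^{-1/2}\vartheta\big)\|Y\|_\mu .
\]
The last term of \eqref{eq:split} vanishes if $\beta>1$. If $\beta\le1$, it is at most $C|w^2(\tau,y)|$. The source of $w^2$ is at most $C\lambda^{-1}|Y|$, so Lemma~\ref{lem:lin}(ii) gives $\|w^2\|_\mu\le C\lambda^{-1}\mu^{-1}\|Y\|_\mu$. In this case $\gamma\le1$, so $\mu^{-1}\le\mu^{-\gamma}$. Taking the supremum over $(\tau,y)$ proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

{\bf Step 1: Part (i).} Existence and uniqueness are contained in Proposition~\ref{prop:reg}(iii). Fix $(t,x)$, $\epsilon$ and $\pi_0$. Let $\pi:=\pi^*_{t,\epsilon,\pi_0}$, and let $X$ be its state process. We may regard $V^{*,i}$ as a mild solution with drift $b^\pi$, after adding $(b^*-b^\pi)\cdot V_x^{*,i}$ to its source. The representation in Lemma~\ref{lem:lin}(i) then gives
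\begin{align*}
(V^{\pi,1}-V^{*,1})(t,t,x,x)&=\E\int_t^{t+\epsilon}\Big[(b^\pi-b^*)(s,X_s)\cdot V_x^{*,1}(t,s,x,X_s)+\delta(s-t)(R^\pi-R^*)(x,s,X_s)\Big]ds,\\
(V^{\pi,2}-V^{*,2})(t,x)&=\E\int_t^{t+\epsilon}\big[(b^\pi-b^*)\cdot V_x^{*,2}\big](s,X_s)\,ds .
\end{align*}
The first integrand is bounded above, and its integral may be $-\infty$. The second difference is at most $C\epsilon$ in modulus. Expanding $G(t,x,\cdot)$ to first order, and using Lemma~\ref{lem:cancel} with $\KL\ge0$, we get
\[
J^\pi(t,x)-J^{\pi^*}(t,x)\le\E\int_t^{t+\epsilon}S^\pi_{t,x}(s,X_s)\,ds+C\epsilon^2
\le C\int_t^{t+\epsilon}\E\big[\varrho(t,x;s,X_s)^\beta\big]ds+C\epsilon^2\le C\epsilon^{1+\beta/2}.
\]

{\bf Step 2: A geometric bound.} Let $Y^k:=Z^k-Z^*$, and let $M_1\le C_M$ be an upper bound for $1+\|Y^0\|^{(0)}$. Set
\[
\mu_1:=\mu_0+16C_1^2+(4C_1/\lambda)^{1/\gamma}\le C\lambda^{-1/\gamma}.
\]
Bounding the minimum in \eqref{eq:key} by $1$, we find
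\begin{equation}\label{eq:half}
\|\Phi(Z^*+Y)-Z^*\|_{\mu_1}\le\tfrac12\|Y\|_{\mu_1}\qquad\text{for all }Y\in\cZ.
\end{equation}
Consequently,
\begin{equation}\label{eq:geom}
\|Y^k\|^{(0)}\le M_1e^{\mu_1T}2^{-k}\qquad\text{for all }k\ge0 .
\end{equation}

{\bf Step 3: Part (ii).} Fix $n\ge1$, and put $\mu:=\mu_0n$ and $q:=1/(\lambda n^\gamma)$. Since $\mu\ge n$ and $n^{-1/2}=q\lambda n^{\beta/2}$, \eqref{eq:key} implies
\begin{equation}\label{eq:step}
\|Y^{k+1}\|_\mu\le C_1q\,(1+\theta_k)\|Y^k\|_\mu,\qquad \theta_k:=n^{\beta/2}\min\{\lambda,\|Y^k\|^{(0)}\}.
\end{equation}
We claim that $\prod_{k<n}(1+\theta_k)\le C_M^n$. Let $\bar\theta:=\lambda n^{\beta/2}\le n$, so that $\theta_k\le\bar\theta$. The claim is clear if $\bar\theta\le1$, so suppose $\bar\theta>1$. By \eqref{eq:geom}, there is an integer $k_0\le C_M(\lambda^{-1/\gamma}+\ln n)$ such that $\|Y^k\|^{(0)}\le1/n$ for $k\ge k_0$. For these $k$ we have $\theta_k\le1$. The product is therefore at most $2^n(1+\bar\theta)^{k_0}$. As $1/\gamma\ge2/3$, we have $\ln(1+\bar\theta)\le\bar\theta^{1/2}\le\min\{\bar\theta^{1/\gamma},\sqrt n\}$. Thus
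\[
k_0\ln(1+\bar\theta)\le C_M\big(\lambda^{-1/\gamma}\bar\theta^{1/\gamma}+\sqrt n\ln n\big)=C_M\big(n^{\beta/(1+\beta)}+\sqrt n\ln n\big)\le C_Mn,
\]
which proves the claim. Multiplying the inequalities \eqref{eq:step} over $k<n$ gives
\[
\|Y^n\|^{(0)}\le e^{\mu_0nT}\|Y^n\|_\mu\le(C_Mq)^n .
\]
For $n\ge2$, apply this bound at step $n-1$ and use $n^n/(n-1)^{n-1}\le en$. For $n=1$, use $\|Y^0\|^{(0)}\le M_1$. In both cases,
\begin{equation}\label{eq:shift}
\lambda^{-1}\|Y^{n-1}\|^{(0)}\le(C_Mq)^n .
\end{equation}
By \eqref{eq:Vlip}, Proposition~\ref{prop:reg}(iii) and Lemma~\ref{lem:gibbs}, the other three terms in (ii) are at most $C_M\lambda^{-1}\|Y^{n-1}\|^{(0)}$. This proves (ii).

{\bf Step 4: Part (iii).} Interpolating between $k=1$ and $k=2$ in \eqref{eq:P} gives $\langle\partial_xP_{t,s}g\rangle_\alpha\le C(s-t)^{-(1+\alpha)/2}\|g\|^{(0)}$. Hence, for bounded Borel $\varphi$,
\begin{equation}\label{eq:hold}
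\langle\partial_x\cI\varphi\rangle_\alpha\le C\|\varphi\|^{(0)} .
\end{equation}
Suppose that $\varphi$ is also continuous, with $\langle\varphi\rangle_\alpha<\infty$, and let $\eta\in(0,1]$. To estimate $\partial_{xx}\cI\varphi$, use the last bound in \eqref{eq:P} for $s-t\le\eta$ and the first for $s-t>\eta$. Since $\partial_t\cI\varphi=-\cL\cI\varphi-\varphi$, we obtain
\begin{equation}\label{eq:log}
\|\cI\varphi\|^{(2)}\le C\eta^{\alpha/2}\langle\varphi\rangle_\alpha+C\big(1+\ln(1/\eta)\big)\|\varphi\|^{(0)} .
\end{equation}

Let $Z$ be $Z^*$ or one of the $Z^k$. Let $V^Z$ be $V^{Z,1}(\tau,\cdot,y,\cdot)$ or a component of $V^{Z,2}$, with terminal value $g$. Then $V^Z=P_{t,T}g+\cI\varphi^Z$. Here $\varphi^Z$ equals $b^Z\cdot V^Z_x+\delta(t-\tau)R^Z$ or $b^Z\cdot V^Z_x$, respectively, and is bounded by $C_M$. Under Assumption~\ref{ass:2}, $P_{t,T}g=g+\cI(\cL g)$. So \eqref{eq:log} gives $\|P_{\cdot,T}g\|^{(2)}\le C$, and \eqref{eq:hold} gives $\langle V^Z_x\rangle_\alpha\le C_M$.

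Together with Proposition~\ref{prop:reg}(i) and $\alpha\le\beta$, this shows $\langle\Phi(Z)\rangle_\alpha\le C_M$. Hence $Z^*$ and all the $Z^k$, including $Z^0$, are continuous with seminorm at most $C_M$. It follows that $u^Z(\cdot,\cdot)(a)$ is continuous with seminorm at most $C_M$, uniformly in $a$. By Lemma~\ref{lem:gibbs}, \eqref{eq:R} and dominated convergence, $\varphi^Z$ is continuous and $\langle\varphi^Z\rangle_\alpha\le C_M/\lambda$. In particular, $V^Z$ is a classical solution.

Finally, the error at step $n$ is $\cI\varphi$ with $\varphi:=\varphi^{Z^{n-1}}-\varphi^{Z^*}$. By \eqref{eq:bR}, \eqref{eq:Vlip} and \eqref{eq:shift}, $\|\varphi\|^{(0)}\le(C_Mq)^n$. Choose $\eta$ with $\eta^{\alpha/2}=n^{-\gamma n}$ in \eqref{eq:log}. Since $\lambda^{-1}\le\lambda^{-n}$,
\[
\|\cI\varphi\|^{(2)}\le C_Mq^n+C(1+n\ln n)(C_Mq)^n .
\]
Enlarging $C_M$ completes the proof. \qed

\subsection{Discussions}

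We first relate the theorem to the result that it sharpens.

\begin{remark}[Comparison with \cite{HYZ}]\label{rem:HYZ}
Assumption 1 of \cite{HYZ} requires $b,r,r_y,\sigma$ to have bounded norms $\|\cdot\|^{(2)}$ and $\sigma$ to be non-degenerate. It also requires $F,F_\tau,F_y,h$ to be bounded in $C^{2+\alpha}(\R^d)$, $\delta\in C^2$, and local bounds on derivatives of $G$, among them $G_z,G_{zz},G_{zt},G_{zx}$. It thus implies Assumptions~\ref{ass:1} and~\ref{ass:2} with $\beta=1$. If $r,F$ are independent of $y$ and $G\equiv0$, it implies them with $\beta=2$; this covers the effort problem in \cite[Section 5.1]{HYZ}. The initial pairs allowed in \cite{HYZ} give a bounded continuous $Z^0$ that is Lipschitz in $x$.

Moreover, $|\pi^n-\pi^*|\le\max\{\pi^n,\pi^*\}\,|\ln\pi^n-\ln\pi^*|$, and both densities are at most $e^{C_M/\lambda}$. At a fixed temperature, the error bounded by a multiple of $(3/4)^n$ in \cite[Theorem 4.1]{HYZ} is therefore at most $K^n/n!$ for some constant $K$. In the case $\beta=2$, it is at most $K^n/(n!)^{3/2}$.
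\end{remark}

The two terms in \eqref{eq:key} have different origins.

\begin{remark}\label{rem:newton}
The estimate \eqref{eq:crude} does not use the optimality of the Gibbs policy. With $\mu=\mu_0n$, it gives only the rate $(C_M/(\lambda\sqrt n))^n$. This amounts to iterating the kernel $(s-t)^{-1/2}$, as is done in \cite{Wu,Jiao}. At the other extreme, suppose that $\delta$ is exponential, $F=\delta(T-\tau)g(x)$, $r$ is independent of $y$, and $G\equiv0$. Then $B\equiv0$ in Lemma~\ref{lem:cancel}, and only the quadratic term of \eqref{eq:key} remains, in agreement with the fast convergence found in \cite{MWZ}. The term $\lambda^{-1}\mu^{-\gamma}$ is thus due to time inconsistency alone.
\end{remark}

Lemma~\ref{lem:key} also provides a stopping criterion.

\begin{remark}
By \eqref{eq:half}, every $Z\in\cZ$ satisfies $\|Z-Z^*\|_{\mu_1}\le2\|\Phi(Z)-Z\|_{\mu_1}$. Hence
\[
\|Z-Z^*\|^{(0)}\le2\exp\big(C\lambda^{-1/\gamma}\big)\,\|\Phi(Z)-Z\|^{(0)} .
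\]
Since $1/\gamma<2$, residuals are never amplified at the order $e^{C/\lambda^2}$ considered in \cite{Wu}, as long as Assumption~\ref{ass:1} holds. For $\beta=1$ the factor is at most $2e^{C/\lambda}$.
\end{remark}

\section{Examples Attaining the Rate}\label{sec:ex}

In both examples, $d=\ell=1$, $\A=[-1,1]$, $b(t,x,a)=a$, $\sigma=1$, and $G\equiv h\equiv0$. The density on $\A$ proportional to $e^{aw}$ has mean $\Lambda(w):=\coth w-1/w$, with $\Lambda(0):=0$. The function $\Lambda$ is odd and $|\Lambda|<1$. Its first two derivatives are the variance and the third central moment of that density. Thus $\Lambda$ is increasing and
\begin{equation}\label{eq:Lam}
|\Lambda(w)|\le|w|,\qquad |\Lambda(w)-w/3|\le4w^2,\qquad |\Lambda(w)|\ge\tfrac14\min\{1,|w|\}.
\end{equation}
For the last bound, note that on $(0,1]$ we have $\Lambda(w)=\frac{w\cosh w-\sinh w}{w\sinh w}\ge\frac{w^3/3}{w^2\sinh1}\ge\frac w4$.

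We keep the notation $Y^n=Z^n-Z^*$, and measure the policy error by
\[
D_n:=\sup_{t,x}\|\pi^n(t,x)-\pi^*(t,x)\|_{L^1(\A)} .
\]
In both examples $\pi^*$ is uniform and $\pi^{n+1}$ is proportional to $e^{aY^n/\lambda}$. The definition of $Z^n$ and a comparison of means therefore give
\begin{equation}\label{eq:D}
[V^{n,1}-V^{*,1}]^{(1)}\ge\|Y^n\|^{(0)},\qquad D_{n+1}\ge\tfrac14\min\{1,\|Y^n\|^{(0)}/\lambda\},\qquad n\ge1.
\end{equation}
So a lower bound on $Y^n$ applies to both the values and the policies.

\subsection{Dependence on the Initial State}

Consider an agent who wishes to finish near her current position.

\begin{theorem}\label{thm:A}
Let $T=1$, $\delta\equiv1$, $r\equiv0$, $F(\tau,y,x)=\cos(x-y)$, and $Z^0\equiv1$. Then $Z^*=0$, and for all $n\ge1$ and $\lambda\in(0,1]$,
\[
\|Y^n\|^{(0)}\ge\lambda\min\big\{1,(8\lambda n)^{-n}\big\}.
\]
\end{theorem}

This model satisfies Assumptions~\ref{ass:1} and~\ref{ass:2} with $\beta=\gamma=1$. It also satisfies the assumptions of \cite{HYZ}, with the initial pair $V^{0,1}=\sin(x-y)$, $V^{0,2}=0$.

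\begin{proof}
If $Z$ depends only on $t$, so do the drift $\Lambda(Z/\lambda)$ and the entropy. Up to a function of $t$, we then have $V^{Z,1}=e^{-(1-t)/2}\cos\big(x-y+\int_t^1\Lambda(Z(s)/\lambda)\,ds\big)$. Hence
\[
\Phi(Z)(t)=-e^{-(1-t)/2}\sin\Big(\int_t^1\Lambda(Z(s)/\lambda)\,ds\Big).
\]
In particular, $Z^*=0$. The functions $z_n(u):=(-1)^nZ^n(1-u)$ on $(0,1]$ satisfy $z_0=1$ and
\[
z_{n+1}(u)=e^{-u/2}\sin\Big(\int_0^u\Lambda(z_n(s)/\lambda)\,ds\Big).
\]
They are nonnegative by induction. For $u,\theta\in[0,1]$ we have $e^{-u/2}\sin\theta\ge e^{-1/2}\theta\sin1\ge\theta/2$. By \eqref{eq:Lam}, the rescaled functions $w_n(v):=\min\{1,z_n(8\lambda v)/\lambda\}$, $0<v\le1/(8\lambda)$, thus satisfy
\[
w_0=1,\qquad w_{n+1}(v)\ge\min\Big\{1,\int_0^vw_n\Big\}.
\]
Let $f_n(v):=\min\{1,(v/n)^n\}$. Then $w_1\ge f_1$, and $w_n\ge f_n$ follows by induction once we show $\int_0^vf_n\ge f_{n+1}(v)$. For $v\le n$, the integral equals $v^{n+1}/((n+1)n^n)\ge f_{n+1}(v)$. For $v\ge n+1$, it is at least $1$. On $[n,n+1]$ it is affine, while $f_{n+1}$ is convex, and the inequality holds at both endpoints. Taking $v=1/(8\lambda)$ gives $|Z^n(0)|\ge\lambda f_n(1/(8\lambda))$.
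\end{proof}

The proof shows that the mean action of $\pi^{n+1}$ at time zero alternates in sign. It has modulus at least $1/4$ as long as $n\le1/(8\lambda)$.

\subsection{Non-Exponential Discounting}

Let $\delta$ satisfy Assumption~\ref{ass:1}(iii) with exponent $\beta$. Suppose that there are $0\le t_0<t_1<T$ and $c_0>0$ such that
\begin{equation}\label{eq:ND}
|\delta(T-t)-\delta(s-t)\delta(T-s)|\ge c_0(s-t)^{\beta/2}\qquad\text{for }t_0\le t\le s\le t_1 .
\end{equation}
With $u=s-t$ and $v=T-s$, the expression inside the modulus is $\delta(u+v)-\delta(u)\delta(v)$. Condition \eqref{eq:ND} holds in the following two cases.
\begin{itemize}
\item {\it $\beta=2$, and $\delta\in C^1([0,T])$ is not of the form $e^{-\rho u}$, $\rho\in\R$.} Then $\delta'(v_0)\ne\delta'(0)\delta(v_0)$ for some $v_0\in(0,T)$. The expression vanishes at $u=0$, and its $u$-derivative stays away from zero near $(0,v_0)$.
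\item {\it $\beta\in(0,2)$, and $\delta(u)=\exp(-u^{\beta/2})$.} For $v$ near $T/2$, the expression is $\delta(v)(1-\delta(u))+O(u)$, and $1-\delta(u)\sim u^{\beta/2}$ as $u\downarrow0$.
\end{itemize}

Let $\zeta(t,x):=\delta(T-t)e^{-(T-t)/2}\cos x$, and take
\begin{equation}\label{eq:modelB}
r(y,t,x,a):=-a\,\zeta(t,x),\qquad F(\tau,y,x):=\delta(T-\tau)\sin x .
\end{equation}
Discounting is the only source of time inconsistency in this model. Put $t_2:=(t_0+t_1)/2$. Fix a smooth $\chi:[0,T]\to[0,1]$ with $\chi=1$ on $[0,t_2]$ and $\chi=0$ on $[t_1,T]$. The initial guess is
\begin{equation}\label{eq:initB}
Z^0(t,x):=\zeta(t,x)+\chi(t)\,\partial_x\big(\psi(x)\sin x\big),\qquad \psi(x):=\sin\ln(1+x^2).
\end{equation}
These data do not depend on $\lambda$ and satisfy all hypotheses of Theorem~\ref{thm:main} with exponent $\beta$. If $\delta$ is decreasing and $C^2$, they also satisfy those of \cite{HYZ}, with $V^{0,1}=(\delta(T-\tau)e^{-(T-t)/2}+\chi(t)\psi(x))\sin x$ and $V^{0,2}=0$.

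\begin{theorem}\label{thm:B}
Let $\delta$ satisfy Assumption~\ref{ass:1}(iii) and \eqref{eq:ND}, and consider \eqref{eq:modelB}--\eqref{eq:initB}. Then $Z^*=\zeta$. There are constants $c\in(0,1)$ and $q_0\ge1$ such that, for all $n\ge1$ and $\lambda\in(0,1]$:
\begin{enumerate}
\item[(i)] if $\lambda n^\gamma>1/q_0$, then $\|Y^n\|^{(0)}\ge\lambda\big(c/(\lambda n^\gamma)\big)^n$;
\item[(ii)] if $\lambda n^\gamma\le1/q_0$, then $\|Y^k\|^{(0)}\ge\lambda/2$ for some integer $k\in[n/2,n]$.
\end{enumerate}
\end{theorem}

We prove a lower bound for the linearized iteration and then transfer it to the PIA. Positivity was used for lower bounds on Volterra resolvents in \cite{Wu}, along a fixed mode. Here we follow the error as it moves to frequencies of order $\sqrt n$. Step 5 adapts the standard passage from linear to nonlinear instability \cite{Henry,Grenier}.

\begin{proof}
We have $u^Z(a)=a(Z-\zeta)$, so $\pi^\zeta$ is uniform and has zero drift. Up to a function of $(\tau,t)$, its value is $\delta(T-\tau)e^{-(T-t)/2}\sin x$. Hence $Z^*=\zeta$. In Lemma~\ref{lem:cancel} we now have $B(a)=a\,\kappa(\tau,s)\cos x$, where
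\[
\kappa(\tau,s):=\big(\delta(T-\tau)-\delta(s-\tau)\delta(T-s)\big)e^{-(T-s)/2},\qquad|\kappa(\tau,s)|\le C(s-\tau)^{\beta/2}.
\]
Define the linear operator
\[
\cK Y(t,x):=\frac1{3\lambda}\int_t^T\kappa(t,s)\,\partial_xP_{t,s}\big[\cos(\cdot)Y(s,\cdot)\big](x)\,ds .
\]
Throughout the proof, $n$ and $\lambda$ are fixed, $\mu:=\mu_0n$ and $q:=1/(\lambda n^\gamma)$. All constants depend only on the model and on $t_0,t_1,c_0$.

{\bf Step 1: Linearization.} For $t_*\in[0,T)$, let $\tn{Y}:=\sup_{t\ge t_*,\,x}e^{\mu(t-t_*)}|Y(t,x)|$. On the strip $[t_*,T)\times\R$, this norm is a constant multiple of $\|\cdot\|_\mu$, and it dominates the supremum norm. We claim that there is $C_2\ge1$, independent of $t_*$, with
\begin{equation}\label{eq:lin}
\tn{\cK Y}\le C_2q\tn{Y},\qquad \tn{\Phi(\zeta+Y)-\zeta-\cK Y}\le C_2\big(q+n^{-1/2}\big)\lambda^{-1}\tn{Y}^2 .
\end{equation}
Fix $\tau\ge t_*$ and $y$. Work on $[\tau,T)\times\R$ with the weight $\omega=\omega_{\tau,y}$. As in the proof of Lemma~\ref{lem:key}, $(\Phi(\zeta+Y)-\zeta)(\tau,y)=w_x(\tau,y)$, where $w$ has drift $\Lambda(Y/\lambda)$, terminal value zero, and source
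\[
S=\Lambda(Y/\lambda)\,\kappa(\tau,s)\cos x-\lambda\,\delta(s-\tau)\KL(\pi^{\zeta+Y}\|\pi^*).
\]
Also $\cK Y(\tau,y)=\bar w_x(\tau,y)$, where $\bar w:=\cI\bar S$ and $\bar S:=(3\lambda)^{-1}Y\kappa(\tau,s)\cos x$. Since $|\kappa|\le C\mu^{-\beta/2}\omega$, Lemma~\ref{lem:lin}(ii) gives $\|\bar w_x\|_{\mu,\omega}\le Cq\|Y\|_\mu$.

The function $w-\bar w$ has drift $\Lambda(Y/\lambda)$, terminal value zero, and source $f:=\Lambda(Y/\lambda)\bar w_x+S-\bar S$. By \eqref{eq:Lam} and Lemma~\ref{lem:gibbs},
\[
|f|\le\frac{C|Y|}\lambda\Big(|\bar w_x|+\frac{|\kappa||Y|}\lambda+|Y|\Big),\qquad\text{so}\qquad
\|f\|_{\mu,\omega}\le\frac{C\tn{Y}}\lambda\big(q+\lambda^{-1}\mu^{-\beta/2}+1\big)\|Y\|_\mu .
\]
Lemma~\ref{lem:lin}(ii) then gives $\|w_x-\bar w_x\|_{\mu,\omega}\le C(q+n^{-1/2})\lambda^{-1}\tn{Y}\,\|Y\|_\mu$. Evaluate both gradient bounds at $(\tau,y)$, where $\omega=1$, multiply by $e^{\mu(T-t_*)}$, and take the supremum. This proves \eqref{eq:lin}.

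{\bf Step 2: A lower bound for the linear iteration.} Let $\Psi_0(t,x):=\chi(t)\cos x$ and $\Psi_k:=\cK^k\Psi_0$. These functions are continuous, are $2\pi$-periodic in $x$, and vanish for $t\ge t_1$. We claim that, for some $c_1\in(0,1)$,
\begin{equation}\label{eq:linlow}
\|\Psi_n\|^{(0)}\ge(c_1q)^n .
\end{equation}
By \eqref{eq:ND} and continuity, $\kappa$ has a constant sign $\varsigma\in\{\pm1\}$ on $\{t_0\le t<s\le t_1\}$. Recall that $P_{t,s}e^{ijx}=e^{-j^2(s-t)/2}e^{ijx}$. Multiplication by $\cos x$ shifts frequencies by $\pm1$, and $\partial_x$ annihilates the frequency zero. So $\cK$ maps positive frequencies to positive frequencies. By induction, for $t\in[t_0,t_1]$,
\[
\cK^k(\chi e^{ix})(t,x)=(i\varsigma)^k\sum_{j\ge1}A_{k,j}(t)e^{ijx}.
\]
The sum is finite, $A_{0,j}=\chi\mathbf 1_{\{j=1\}}$, and, with $A_{k,0}:=0$,
\begin{equation}\label{eq:rec}
A_{k+1,j}(t)=\frac j{6\lambda}\int_t^{t_1}|\kappa(t,s)|\,e^{-j^2(s-t)/2}\big(A_{k,j-1}(s)+A_{k,j+1}(s)\big)\,ds .
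\end{equation}
In particular, all $A_{k,j}$ are nonnegative. As $\Psi_n$ is the real part of $\cK^n(\chi e^{ix})$, its $j$-th Fourier coefficient has modulus $A_{n,j}/2$. Hence $\|\Psi_n\|^{(0)}\ge A_{n,j}(t_0)/2$ for every $j\ge1$.

Let $N:=\lceil\sqrt n\rceil$, so that $N\le n$ and $(N+1)^2\le9n$. Define $j_k:=k+1$ for $0\le k\le N$, and let $j_k$ alternate between $N$ and $N+1$ for $k\ge N$. Then $|j_{k+1}-j_k|=1$, $j_k\le N+1$, and
\[
\prod_{k=1}^nj_k\ge N!\,N^{n-N}\ge e^{-N}N^n\ge e^{-n}n^{n/2}.
\]
Iterate \eqref{eq:rec} and keep only this path of frequencies. With $s_0:=t_0$, we get
\[
A_{n,j_n}(t_0)\ge\frac{e^{-n}n^{n/2}}{(6\lambda)^n}\,e^{-9nT/2}\int_{t_0<s_1<\dots<s_n<t_2}\prod_{k=1}^n\Big(c_0e^{-T/2}(s_k-s_{k-1})^{\beta/2}\Big)\,ds_1\cdots ds_n .
\]
Put $l:=t_2-t_0$, and restrict each increment $s_k-s_{k-1}$ to $(l/(2n),l/n)$. The integral is then at least $(c_0e^{-T/2})^n(l/(2n))^{n(1+\beta/2)}$. Since $\frac12-(1+\frac\beta2)=-\gamma$, this proves \eqref{eq:linlow}.

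{\bf Step 3: Reduction to a freely chosen amplitude.} For $\theta\in[0,1]$, let $Y^k_\theta:=\Phi^k(\zeta+\theta\Psi_0)-\zeta$. We claim that
\begin{equation}\label{eq:amp}
\|Y^k\|^{(0)}\ge\|Y^k_\theta\|^{(0)}\qquad\text{for all }k\ge0,\ \theta\in[0,1].
\end{equation}
The function $\psi$ takes the value $\theta$ at arbitrarily large points, and $\psi'(x)\to0$ as $x\to\infty$. So there are $x_j\in2\pi\mathbb Z$ such that $\psi(\cdot+x_j)\to\theta$ and $\psi'(\cdot+x_j)\to0$ locally uniformly. The translates $Z^0(\cdot,\cdot+x_j)$ are uniformly bounded. They therefore converge to $\zeta+\theta\Psi_0$ in $\|\cdot\|_{\mu_0,\omega}$ with $\omega=1+|x|$. The model is $2\pi$-periodic, so $\Phi$ commutes with these translations. By \eqref{eq:crude} and Proposition~\ref{prop:reg}(iii), $Y^k(t,x+x_j)\to Y^k_\theta(t,x)$ at every point. This gives \eqref{eq:amp}.

Set $E_k:=Y^k_\theta-\theta\Psi_k$. Then $E_0=0$, and \eqref{eq:lin} gives
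\begin{equation}\label{eq:E}
\tn{E_{k+1}}\le C_2q\tn{E_k}+C_2\big(q+n^{-1/2}\big)\lambda^{-1}\tn{Y^k_\theta}^2 .
\end{equation}
Let $c_2:=c_1e^{-\mu_0T}$, and fix $q_0:=\max\{(18C_2)^2,(C_2/c_2^2)^4\}$.

{\bf Step 4: Part (i), where $q<q_0$.} Take $t_*=0$ and
\[
\eta:=\frac{e^{-\mu T}}{2n^2}\Big(\frac{c_1}{2C_2}\Big)^n,\qquad\theta:=\lambda\eta\,e^{-\mu T}(2C_2q_0)^{-n}\in(0,1].
\]
Note that $q+n^{-1/2}=q(1+\lambda n^{\beta/2})\le2nq$. If $\tn{Y}\le\lambda\eta$, the quadratic bound in \eqref{eq:lin} is thus at most $2n\eta C_2q\tn{Y}\le C_2q\tn{Y}$. Since $\tn{\Psi_0}\le e^{\mu T}$, induction gives
\[
\tn{Y^k_\theta}\le\theta e^{\mu T}(2C_2q)^k\le\lambda\eta,\qquad 0\le k\le n .
\]
Iterating \eqref{eq:E}, we obtain
\[
\tn{E_n}\le\sum_{k<n}(C_2q)^{n-1-k}\,2n\eta C_2q\,\theta e^{\mu T}(2C_2q)^k\le n^2\eta\,\theta e^{\mu T}(2C_2q)^n=\tfrac12\theta(c_1q)^n .
\]
By \eqref{eq:linlow} and \eqref{eq:amp}, $\|Y^n\|^{(0)}\ge\frac12\theta(c_1q)^n$. As $\mu=\mu_0n$, the right-hand side is at least $\lambda(cq)^n$ for a constant $c\in(0,1)$.

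{\bf Step 5: Part (ii), where $q\ge q_0$.} Let $(k_*,t_*,x_*)$ maximize $q^{-3k/4}e^{-\mu(T-t)}|\Psi_k(t,x)|$ over $0\le k\le n$, $0\le t\le t_1$ and $x\in\R$. Call the maximum $M_*$. The choice of $q_0$ ensures $(c_2q^{1/4})^2\ge C_2q^{1/4}>1$. By \eqref{eq:linlow}, and by the first bound in \eqref{eq:lin} on the whole strip,
\[
(C_2q^{1/4})^{n/2}\le(c_2q^{1/4})^n\le M_*\le(C_2q^{1/4})^{k_*}.
\]
Hence $k_*\ge n/2$ and $|\Psi_{k_*}(t_*,x_*)|\ge M_*\ge1$. Take $\theta:=\lambda/|\Psi_{k_*}(t_*,x_*)|\in(0,1]$, and use the norm $\tn{\cdot}$ with this $t_*$. Put $p_k:=q^{3(k-k_*)/4}$. By maximality,
\[
\tn{\theta\Psi_k}\le\lambda p_k\le\lambda,\qquad0\le k\le k_* .
\]
We show by induction that $\tn{E_k}\le\lambda p_k^2/2$ for $k\le k_*$. Suppose this holds for some $k<k_*$. Then $\tn{Y_\theta^k}\le2\lambda p_k$. Since $q+n^{-1/2}\le2q$ and $18C_2\le q^{1/2}$, \eqref{eq:E} gives
\[
\tn{E_{k+1}}\le9C_2q\,\lambda p_k^2\le\tfrac12q^{3/2}\lambda p_k^2=\tfrac12\lambda p_{k+1}^2 .
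\]
At $k=k_*$ we conclude that $|Y_\theta^{k_*}(t_*,x_*)|\ge\lambda-\lambda/2$. Together with \eqref{eq:amp}, this proves (ii).
\end{proof}

\subsection{The Number of Iterations}

For a general model, define $D_n$ as above. Let $\mathcal N(\epsilon,\lambda)$ be the least integer $N\ge1$ such that $D_n\le\epsilon$ for all $n\ge N$, and set
\[
\mathcal N_\gamma(\epsilon,\lambda):=\lambda^{-1/\gamma}+\frac{\ln(1/\epsilon)}{\ln\big(e+\lambda^{1/\gamma}\ln(1/\epsilon)\big)} .
\]

\begin{cor}\label{cor:N}
Let $\lambda\in(0,1]$ and $\epsilon\in(0,1/64)$. If Assumption~\ref{ass:1} holds and $\|Z^0\|^{(0)}\le M$, then $\mathcal N(\epsilon,\lambda)\le C_M\mathcal N_\gamma(\epsilon,\lambda)$. In the settings of Theorem~\ref{thm:A} (with $\gamma=1$) and Theorem~\ref{thm:B}, there is $c>0$, independent of $\epsilon$ and $\lambda$, such that $\mathcal N(\epsilon,\lambda)\ge c\,\mathcal N_\gamma(\epsilon,\lambda)$.
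\end{cor}

\begin{proof}
Put $\nu:=\lambda^{-1/\gamma}$, $x:=\ln(1/\epsilon)/\nu$ and $g:=x/\ln(e+x)$, so that $\mathcal N_\gamma=\nu(1+g)$.

Since $D_n\le2\|\ln\pi^n-\ln\pi^*\|^{(0)}$, Theorem~\ref{thm:main}(ii) gives $D_n\le(K\nu/n)^{\gamma n}$ for a constant $1\le K\le C_M$. Note that $e(1+g)\ge(e+x)/\ln(e+x)\ge\sqrt{e+x}$. For $n\ge4eK\mathcal N_\gamma$, we therefore have
\[
\gamma n\ln\frac n{K\nu}\ge\frac12\cdot4\nu g\cdot\frac12\ln(e+x)=\ln\frac1\epsilon .
\]
This proves the upper bound.

In the examples, \eqref{eq:D} and Theorems~\ref{thm:A} and~\ref{thm:B} provide $c'\in(0,1)$ with
\begin{equation}\label{eq:Dlow}
\max_{n/2\le k\le n}D_{k+1}\ge\tfrac18\min\big\{1,(c'\nu/n)^{\gamma n}\big\}\qquad\text{for all }n\ge1,\ \lambda\in(0,1].
\end{equation}
Let $n:=\lfloor c'\mathcal N_\gamma/6\rfloor$. If $n=0$, then $\mathcal N\ge1>c'\mathcal N_\gamma/6$. If $1\le n\le c'\nu$, the right-hand side of \eqref{eq:Dlow} equals $1/8>\epsilon$. If $n>c'\nu$, then $g>5$ and $n\le c'\nu g/3$, so that
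\[
\gamma n\ln\frac n{c'\nu}\le\frac32\cdot\frac{\nu g}3\ln(e+x)=\frac12\ln\frac1\epsilon .
\]
The right-hand side of \eqref{eq:Dlow} is then at least $\sqrt\epsilon/8>\epsilon$. In the last two cases, $\mathcal N>n/2\ge c'\mathcal N_\gamma/24$.
\end{proof}

\end{document}
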